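# How Much Can Coherency Help? Exact Error Exponents for Coherent Half-Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth and Zelenko proposed that a concept is easier to learn, and more robust, when it must satisfy a Boolean constraint together with other, unseen concepts. We determine the size of this gain for half-spaces through the origin, under any fixed constraint that is known to the learner and allows both labels. We assume that the normals are well conditioned and that the distribution is within a constant factor of Gaussian on the coherent region.

Given $m\ge n$ examples in large dimension $n$, and test perturbations of length $\rho\le1$, the best possible error is $\Theta((n/m+\rho)^d)$. Here $d$ is the least Hamming distance between two satisfying assignments that disagree on the target. If the hypothesis must itself be a half-space through the origin, the exponent is instead the number of concepts forced to equal the target or its negation.

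Efficient statistical query learners can use only part of the constraint. Suppose the normals are orthonormal, the distribution is exactly the conditioned Gaussian, and queries have the accuracy of $m=n^s$ examples for a non-integer $s>2$. The optimal exponent is then the distance of an explicit projection of the constraint. It can stay at 1 up to any prescribed $s$ while $d$ is arbitrarily large.

## Introduction

Classifiers that read the same input often have to agree with one another. In the model of Roth and Zelenko (2000), concepts $f_1,\dots,f_k$ satisfy a Boolean constraint on every example that occurs, and the learner sees only the labels of $f_1$. For two half-spaces that must agree, they bound the mistakes of the Perceptron in terms of the angle between the normals. They also describe the cone of error-free separators and argue that one of these is robust. This leaves open how many examples coherency can save, which constraints save the most, and whether an efficient learner can obtain the saving.

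Consider, for example, two orthogonal half-spaces that must agree, with Gaussian data conditioned on their agreement. The positive and negative examples fill two wedges that meet in codimension two. From $m$ examples, the walls of the wedges can be located to within about $n/m$. A test point is ambiguous only if it is that close to both walls. One may therefore hope for error $(n/m)^2$, whereas an isolated half-space under the Gaussian has error of order $n/m$ (Long 1995; 2003).

We prove that this rate is achievable and optimal, and we find its counterpart for every fixed constraint. The answer involves integers $r\le d_2\le d_3\le\dots\le d$ that can be read off the constraint. For the regular instances defined below, the optimal error under perturbations of length $\rho$ is as follows.

| Learner | Optimal error |
|---|---|
| unrestricted | $\Theta((n/m+\rho)^{d})$ |
| outputs a half-space through the origin | $\Theta((n/m+\rho)^{r})$ |
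| polynomial-time statistical queries | $n^{\pm o(1)}(n/m+\rho)^{d_{\lfloor s\rfloor}}$ |

The last line is for orthonormal normals, the exact conditioned Gaussian, and $m=n^s$ with non-integer $s>2$. All three lower bounds are unconditional.

We first show that some assumption on the distribution is needed. We then define the exponents, prove the first two lines of the table, and turn to statistical queries.

## Distribution-Free Coherency

Throughout, $g:\{\pm1\}^k\to\{0,1\}$ is a fixed constraint. We view $C=g^{-1}(1)$ as a code and assume that both values of the first bit occur in it.

**Definition 1 (Coherent Instance)** Let $W$ be a $k\times n$ matrix with unit rows $w_i$, and let $f_i(x)=\operatorname{sgn}(w_i\cdot x)$. The *pattern* of $x$ is $\operatorname{sgn}(Wx)$. The *coherent region* $X_W$ is the set of points with pattern in $C$. An *instance* is a pair $(W,D)$, where $D$ is a distribution on $X_W$. The learner knows $g$ and receives examples $(x,f_1(x))$ with $x\sim D$.

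This is the distributional coherency of Roth and Zelenko. By itself it guarantees neither a smaller order of sample complexity nor robustness.

**Example 1** Take $c,c'\in C$ with $c_1\ne c_1'$. Let $A$ be any $k\times(n-k)$ matrix whose columns are $c/(kn)$ or $c'/(kn)$. Then $W=[A\mid(I-AA^T)^{1/2}]$ has orthonormal rows. The points $e_1,\dots,e_{n-k}$ are coherent, and their labels are arbitrary. So $\Omega(n/\epsilon)$ examples are needed for error $\epsilon$, whatever the constraint (Ehrenfeucht et al. 1989).

**Example 2** Let $g$ be equality and let $w_{1,2}=(\frac12,-\frac12,\pm\frac1{\sqrt2},0,\dots,0)$, which are orthonormal. Let $D$ be uniform on $(1,0,0,1,\dots,1)$ and $(0,1,0,1,\dots,1)$. These coherent points have norm $\sqrt{n-2}$, opposite labels and Hamming distance 2. No classifier that is correct on both withstands two bit flips at either. For $n\ge12$ this contradicts Theorem 6 of Roth and Zelenko (2000) as stated. Outside the plane, a point far from the origin can still be close to both hyperplanes.

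## Regular Coherency

Both examples concentrate mass where the hyperplanes meet. Our main definition rules this out. Let $\gamma$ be the standard Gaussian measure, with one-dimensional density $\varphi$ and distribution function $\Phi$. Let $D_W$ be $\gamma$ conditioned on $X_W$.

**Definition 2 (Regular Instance)** An instance is *$K$-regular* if $WW^T\succeq I/K$ and the density of $D$ with respect to $D_W$ lies in $[1/K,K]$. It is *standard* if it is 1-regular, that is, if the rows are orthonormal and $D=D_W$. A hypothesis $h$ *fails* at $x$ if $h(x')\ne f_1(x)$ for some $x'$ with $|x'-x|\le\rho$. We write $\mathrm{err}_\rho(h)$ for the $D$-probability of failure.

The case $\rho=0$ is the usual error. The notations $\lesssim$, $O$, $\Omega$ and $\Theta$ hide constants that depend on $g$, $K$ and other fixed parameters, but never on $n$, $m$ or $\rho$. We ignore null sets. In a regular instance $Wx$ has covariance between $I/K$ and $kI$ under $\gamma$. Hence every pattern has Gaussian measure $\gtrsim1$, and $D\lesssim\gamma$.

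**Definition 3 (Exponents)** For $1\in J\subseteq[k]$, let $C_J$ be the projection of $C$ on the coordinates $J$. Let $d(J)$ be the least Hamming distance between two words of $C_J$ with different first bits.

- Put $d=d([k])$.
- Let $R$ be the set of $i$ for which $c_1c_i$ is constant on $C$. Put $r=|R|=d(R)$.
- Write $g=\sum_S\hat g(S)\chi_S$, where $\chi_S(c)=\prod_{i\in S}c_i$. Call $J$ *$\ell$-closed* if no $S$ with $\hat g(S)\ne0$ has $1\le|S\setminus J|\le\ell$. Starting from $\{1\}$ and adjoining such sets $S$ while any exist produces the least $\ell$-closed set $J_\ell$. Put $d_\ell=d(J_\ell)$.

The function $d(J)$ is monotone, and $\hat g(\{1,i\})=\pm\hat g(\emptyset)\neq0$ for $i\in R\setminus\{1\}$. Therefore $r\le d_1\le d_2\le\dots\le d_k=d$.

**Example 3** Equality of two concepts has $r=d=2$. The constraint that exactly one of $k\ge3$ concepts is positive has $r=1$ and $d_2=d=2$.

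**Example 4** Partition $\{2,\dots,k\}$ into blocks $B_1,\dots,B_q$ and require $c_1=\chi_{B_j}(c)$ for every $j$. Then $g=\prod_j(1+c_1\chi_{B_j})/2$, so $J_\ell$ consists of 1 and the blocks of size at most $\ell$. Thus
$$d=q+1,\qquad d_\ell=1+\#\{j:|B_j|\le\ell\}.$$
Every bounded nondecreasing sequence of positive integers occurs as $(d_\ell)$.

Garg and Roth (2001) continued the study of generalization in the coherency model. To our knowledge, neither matching lower bounds nor rates faster than $1/m$ were known for coherent half-spaces under such distributions. The closest geometric setting is that of Balcan, Dick, and Mansour (2017). They show that a linear output code in general position has a margin when its distance exceeds the dimension. They also locate hyperplanes from the absence of data, an idea we use. Their aim is to save labels, and their worst-case unlabeled samples are exponential in the dimension. Here the distance is constant, the dimension is large, and all examples are counted. Rates faster than $1/m$, obtained from an accurate estimate together with low mass near the boundary, are known in nonparametric classification (Audibert & Tsybakov 2007).

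## Learning Coherent Half-Spaces

Our learner estimates the normals and then decodes. Given unit vectors $V=(v_i)_{i\in J}$, let $h_{V,J}(x)$ be the first bit of a word $a\in C_J$ that maximizes $\sum_{i\in J}a_i\,v_i\cdot x$. Since $C_R$ consists of two opposite words, $h_{V,R}$ is a half-space through the origin.

**Lemma 1** In a regular instance, if $|v_i-w_i|\le t$ for all $i\in J$, then $\mathrm{err}_\rho(h_{V,J})\lesssim(t+\rho)^{d(J)}$.

**Proof:** We may assume that $t$ is below a small constant. Suppose that $x\in X_W$ has pattern $a$ on $J$, and that a point within $\rho$ of $x$ is decoded as $a'$ with $a'_1\ne a_1$. Let $S$ be the set on which $a$ and $a'$ differ, so $|S|\ge d(J)$. Comparing the scores of the two words gives
$$\sum_{i\in S}|w_i\cdot x|\le\sum_{i\in S}|(v_i-w_i)\cdot x|+k\rho .$$
Write $x=x^\parallel+z$, where $x^\parallel$ is the projection on the span of $\{w_i:i\in S\}$. Put $Z=\sum_{i\in S}|(v_i-w_i)\cdot z|$. The left side is at least $|x^\parallel|/\sqrt K$, and the right side is at most $kt|x^\parallel|+Z+k\rho$. Hence $|x^\parallel|\lesssim Z+\rho$.

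For fixed $S$ and $x\sim\gamma$, the vector $x^\parallel$ is an $|S|$-dimensional Gaussian independent of $Z$. The last event therefore has measure $\lesssim E(Z+\rho)^{d(J)}\lesssim(t+\rho)^{d(J)}$. Sum over $S$ and use $D\lesssim\gamma$. $\Box$

Let $\mathcal W$ be the set of matrices with unit rows and $WW^T\succeq I/K$. Let $F_W$ equal $f_1$ on $X_W$ and $\star$ elsewhere. Put $\Delta(V,W)=\gamma\{F_V\ne F_W\}$.

**Lemma 2** Suppose $g$ depends on each of the coordinates $2,\dots,k$, and let $V,W\in\mathcal W$. Then $\Delta(V,W)\lesssim\|V-W\|_F$. Conversely, some $W'$ obtained by permuting and negating rows of $W$ satisfies $F_{W'}=F_W$ and $\|V-W'\|_F\lesssim\Delta(V,W)$.

**Proof:** Two half-spaces disagree with probability proportional to their angle, which gives the first claim. For the second we may assume that $\Delta=\Delta(V,W)$ is below a small constant, since otherwise $W'=W$ will do.

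Fix $i$. There are signs $(a_j)_{j\ne i}$ at which flipping bit $i$ of the pattern changes $F_W$. For $i=1$, any word of $C$ provides them. Let $\tau$ be the least distance from a row of $V$ to the line through $w_i$. We show $\tau\lesssim\Delta$, and may assume $\tau>0$.

Write $x=\lambda w_i+z$ with $z\perp w_i$. The covariance of $(w_j\cdot z)_{j\ne i}$ is a Schur complement of $WW^T$, so it lies between $I/K$ and $kI$. Thus $a_jw_j\cdot z\ge1$ holds for all $j\ne i$ with probability at least $2k\kappa$, for some constant $\kappa>0$. Each event $|v_j\cdot z|\le\kappa\tau$ has probability at most $\kappa$. So for a set of $z$ of measure at least $k\kappa$, the function $F_V$ is constant on the segment $|\lambda|<\kappa\tau$, while $F_W$ differs on its two halves. This gives $\Delta\gtrsim\tau$.

Each $w_i$ is therefore within $O(\Delta)$ of some $\pm v_j$. Different $i$ give different $j$, since $|w_i\pm w_{i'}|^2\ge2/K$. This defines $W'$, and the first claim gives $\Delta(W',W)\lesssim\Delta$. Both $F_{W'}$ and $F_W$ are functions of the pattern under $W$, and every pattern has measure $\gtrsim1$. So the two functions coincide. $\Box$

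All our lower bounds use one family of standard instances. Fix $J\ni1$ and $0<t\le\frac12$, and write $x=(x_J,z)\in\mathbb R^J\times\mathbb R^{n-|J|}$. Let $U$ be a uniformly random matrix with $k$ orthonormal rows $u_i$ in the second factor. Define $W=W(U)$ by
$$w_i=\sqrt{1-t^2}\,e_i+t\,u_i\quad(i\in J),\qquad w_i=u_i\quad(i\notin J).\tag{1}$$
Call $U$ and $U'$ *far* if $\|UU'^T\|\le\frac12$ in operator norm. A random unit vector $u$ in an $N$-dimensional space satisfies $\Pr\{|u\cdot e|\ge\epsilon\}\le2e^{-N\epsilon^2/2}$ whenever $|e|\le1$. Applying this to each entry shows that, for large $n$, a random $U$ is far from any fixed $U'$ with probability $1-e^{-\Omega(n)}$.

Let $\mathcal E_J(h,U)$ be the Gaussian measure of the points at which $h$ fails and whose pattern on $J$ lies in $C_J$.

**Lemma 3** Let $\rho\le1$ and fix $h$. With probability $1-e^{-\Omega(n)}$ over $U$, we have $\mathcal E_J(h,U)\gtrsim(t+\rho)^{d(J)}$. If $J=[k]$ and $h$ is a half-space through the origin, the same holds with exponent $r$.

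**Proof:** It suffices to prove each bound for $\mathcal E_J(h,U)+\mathcal E_J(h,U')$ when $U$ and $U'$ are far. Indeed, if some $U'$ contributes less than half of the bound, every $U$ far from it contributes at least half.

Choose $a,a'\in C_J$ that differ exactly on a set $S\ni1$ of size $d(J)$. Consider the points with
$$a_iu_i\cdot z\ge1,\ \ a_i'u'_i\cdot z\ge1\ \ (i\in J),\qquad|x_i|<t\ \ (i\in S),\qquad a_ix_i>0\ \ (i\in J\setminus S).$$
The covariance of $(Uz,U'z)$ lies between $\frac12I$ and $\frac32I$, so these points have measure $\gtrsim t^{d(J)}$. Their pattern on $J$ is $a$ under $W(U)$ and $a'$ under $W(U')$. At each of them, $h$ is wrong for one of the two instances.

Next consider the points with pattern $a$ under $W(U)$ and $|w_i\cdot x|\le\rho/k$ for $i\in S$. They have measure $\gtrsim\rho^{d(J)}$. Reflection in the hyperplanes indexed by $S$ preserves $\gamma$ and turns pattern $a$ into $a'$. A point and its image are both within $\rho$ of their midpoint, so $h$ fails at one of them. This proves the first claim.

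Now let $J=[k]$ and $h(x)=\operatorname{sgn}(v\cdot x)$ with $|v|=1$. Write $v=\sum_{i=0}^k\alpha_iw_i$, where $w_0$ is a unit vector orthogonal to the rows of $W$. Let $b$ be the distance from $v$ to the span of $\{w_i:i\in R\}$. We show that
$$\mathcal E_J(h,U)\gtrsim(b+\rho)^r.\tag{2}$$

Suppose $b>0$. Every index $j\notin R$, including 0, has $|\alpha_j|\le b$, and one such $j$ has $|\alpha_j|\ge b/k$. By the definition of $R$, we can choose $c\in C$ and an extra sign $c_0$ with $c_1c_j\alpha_j<0$. Consider the points of pattern $c$ with $c_jw_j\cdot x>k^2$, with $|w_i\cdot x|\le b$ for $i\in R$, and with $|w_i\cdot x|\le1$ for all other $i$. They have measure $\gtrsim b^r$. One term of $c_1v\cdot x$ is below $-kb$ and the other $k$ are at most $b$, so $h$ is wrong on them.

This proves (2) unless $b<\rho/(4k)$. In that case take the coherent points with $|w_i\cdot x|\le\rho/(4k)$ for $i\in R$ and $|w_i\cdot x|\le1$ for all other $i$. They have measure $\gtrsim\rho^r$ and satisfy $|v\cdot x|<\rho$, so $h$ fails on them.

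Finally, $W(U)W(U')^T=(1-t^2)I+t^2UU'^T$ has norm at most $1-t^2/2$. Unit vectors from the two row spaces are thus at least $t$ apart. Hence $b\ge t/4$ for one of $U$ and $U'$, and (2) finishes the proof. $\Box$

Inequality (2) is a quantitative counterpart, for arbitrary constraints, of the description of error-free separators in Theorem 4 of Roth and Zelenko.

We compare the family (1) with a distribution that does not depend on $U$. We even let each example carry the whole pattern $a$ of $x$ on $J$. Put
$$I_i=\mathbf 1\{a_iw_i\cdot x>0\},\qquad\Phi_i=E_zI_i=\Phi\big(a_ix_i\sqrt{1-t^2}/t\big).$$
Let $\bar g(a)$ be the average of $g$ over all completions of $a$. Let $Q$ be the distribution of $(x,a)$ with density $\bar g(a)\prod_{i\in J}\Phi_i/\hat g(\emptyset)$ with respect to $\gamma$ times counting measure.

Under $Q$ and given $a$, the coordinates $x_i$, $i\in J$, are independent with densities $2\varphi(x_i)\Phi_i$, and $z$ is an independent standard Gaussian. The true distribution of $(x,a)$ has the following density with respect to $Q$:
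$$\Lambda=\frac{g\big(a,(\operatorname{sgn}u_i\cdot z)_{i\notin J}\big)}{\bar g(a)}\prod_{i\in J}\frac{I_i}{\Phi_i}.\tag{3}$$

**Theorem 1** Fix $g$ and $K\ge1$. Let $n$ be sufficiently large, $m\ge n$ and $0\le\rho\le1$. The least worst-case value of $E\,\mathrm{err}_\rho(h)$ over $K$-regular instances, among learners that receive $m$ examples, is $\Theta((n/m+\rho)^d)$. Among learners that output a half-space through the origin, it is $\Theta((n/m+\rho)^r)$. The lower bounds hold on standard instances, and the optimal learners need not know $\rho$.

**Proof:** *Lower bounds.* Take $J=[k]$ in (1). Given $a$, the coordinate $x_i$ has density $2\varphi\Phi_i$ under the true distribution as well. By (3), the relative entropy of one true example from $Q$ is
$$\sum_i\int2\varphi(x_i)\,\Phi_i\ln(1/\Phi_i)\,dx_i\ \lesssim\ t\int_{\mathbb R}\Phi\ln(1/\Phi)\ \lesssim\ t.$$
Say that the learner *succeeds* if its output violates the relevant bound of Lemma 3. If the examples come from $Q$, the output is independent of $U$, and success has probability $e^{-\Omega(n)}$.

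Fano's inequality states that an event of probability at most $\epsilon$ under $P_0$ has probability at most $(\mathrm{KL}(P_1\|P_0)+\ln2)/\ln(1/\epsilon)$ under $P_1$. With true examples, success therefore has probability $O((mt+1)/n)$. This is at most $\frac12$ when $t$ is a small constant times $n/m$. Since $\mathrm{err}_\rho\ge\mathcal E_{[k]}$, both lower bounds follow.

*Upper bounds.* Discard the coordinates $i\ge2$ on which $g$ does not depend. This changes none of $d$, $r$ and $X_W$. Let $t=n/m$, and let $\mathcal N$ be a maximal $t$-separated subset of $\mathcal W$ in Frobenius norm. Let $\nu(V)$ count the examples $(x,y)$ with $F_V(x)\ne y$. The learner chooses $\hat V\in\mathcal N$ to minimize
$$\sigma(V)=\gamma(X_V)-\gamma(X_W)+4K\nu(V)/m.$$
The unknown term $\gamma(X_W)$ does not affect this choice. Preferring a small region that contains the data is familiar from truncated statistics (Kontonis, Tzamos, & Zampetakis 2019). The local counting below follows Bshouty, Li, and Long (2009).

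Fix $V$, and put $\Delta=\Delta(V,W)$ and $A=\gamma(X_W\cap\{F_V\ne F_W\})$. Then $\gamma(X_V)-\gamma(X_W)\ge\Delta-2A$, and $\nu(V)$ is binomial with mean at least $mA/K$. If $A\le\Delta/4$, then $\sigma(V)\ge\Delta/2$. Otherwise, a Chernoff bound gives $\nu(V)\ge mA/(2K)$, and hence $\sigma(V)\ge\Delta$, except with probability $e^{-mA/(8K)}$. In both cases
$$\Pr\{\sigma(V)<\Delta/2\}\le e^{-m\Delta/(32K)}.$$

By Lemma 2 and a volume comparison, at most $O(\lambda)^{kn}$ members of $\mathcal N$ have $\Delta\le\lambda t$, for $\lambda\ge1$. Let $\lambda$ exceed a large constant, and sum over dyadic ranges of $\Delta$. With probability $1-e^{-\Omega(\lambda)}$, every $V\in\mathcal N$ with $\Delta\ge\lambda t$ has $\sigma(V)\ge\lambda t/2$.

The member $V_0$ nearest to $W$ has $\Delta\lesssim t$ and $E\nu(V_0)\lesssim n$. So $\sigma(V_0)<\lambda t/2$ with probability $1-e^{-\Omega(\lambda)}$. It follows that $\Pr\{\Delta(\hat V,W)\ge\lambda t\}\le2e^{-\Omega(\lambda)}$.

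Output $h_{\hat V,[k]}$ or $h_{\hat V,R}$. Lemma 1, applied to the matrix $W'$ of Lemma 2, bounds the errors by $O((\Delta(\hat V,W)+\rho)^d)$ and $O((\Delta(\hat V,W)+\rho)^r)$. Taking expectations completes the proof. $\Box$

Thus a small expected error $\epsilon$ takes $\Theta(n/\epsilon^{1/d})$ examples. For the equality constraint of Roth and Zelenko this is $\Theta(n/\sqrt\epsilon)$. The exactly-one constraint of Example 3 offers the same gain, but a learner that outputs a half-space through the origin still needs $\Theta(n/\epsilon)$ examples.

## Statistical Queries

The learner of Theorem 1 searches an exponentially large set. We now ask how much of its gain is available to efficient statistical query learners (Kearns 1998). We use the oracle of Feldman et al. (2017), which has the accuracy of an average over $m$ examples.

**Definition 4 (Statistical Queries)** Given a function $\phi(x,y)\in[0,1]$ with mean $p$ on labeled examples, the oracle VSTAT$(m)$ returns any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.

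Hiding a subspace by matching Gaussian moments is due to Diakonikolas, Kane, and Stewart (2017); see also Diakonikolas et al. (2023). Bubeck et al. (2019) used this idea to hide robust classifiers. The closure $J_\ell$ adapts the notion of a leap (Abbe, Boix-Adserà, & Misiakiewicz 2023; Joshi, Misiakiewicz, & Srebro 2024). Leaps also govern subspace recovery in multi-index models (Damian, Lee, & Bruna 2025; Diakonikolas et al. 2025; Latourelle-Vigeant & Misiakiewicz 2026).

Those results say when a hidden subspace can be found. Our question also requires the precision with which the visible normals can be located. Moreover, the errors at issue can be far below the tolerance of the oracle, so we cannot treat the error as one more query.

**Lemma 4** Fix $0<\beta<\frac12$ and a nonempty $T\subseteq[k]$. Let $\omega$ be any random variable independent of the standard Gaussians $z\in\mathbb R^{n-|J|}$ and $\zeta\in\mathbb R^k$. Let $\psi(\omega,z)$ and $H(\omega,\zeta)$ have $L^2$ norm at most 1. Suppose that, for each $i\in T$, integrating $H$ over $\zeta_i$ alone gives zero. Then for $n\ge n_0(k,\beta)$, with probability at least $1-e^{-2n^\beta}$ over $U$,
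$$|E\,\psi(\omega,z)H(\omega,Uz)|\le n^{-|T|/2+2k\beta}.$$

**Proof:** Split the Hermite expansion in $z$ at degree $j_0=\lceil\log_2(2n^k)\rceil$. Let $\psi_0$ be the part of $\psi$ of degree at most $j_0$.

For the low degrees, use an orthonormal basis that begins with $u_1,\dots,u_k$. The function $H(\omega,Uz)$ involves only Hermite products of positive degree in every $u_i$, $i\in T$. The normalized Hermite polynomials satisfy $\mathrm h_j'=\sqrt j\,\mathrm h_{j-1}$. So the component of $\psi_0$ on these products has norm at most $\|(\prod_{i\in T}\partial_{u_i})\psi_0\|$.

For any $\psi'$ of degree at most $j_0$, we have $\|\partial_u\psi'\|^2=u^TMu$ with $M\succeq0$ and $\operatorname{tr}M\le j_0\|\psi'\|^2$. Reveal the rows $u_i$, $i\in T$, one at a time. Each is a uniform unit vector in a space of dimension at least $n/2$. Except with probability $2ne^{-n^{2\beta}/4}$, its inner products with an orthonormal eigenbasis of the current $M$ are all at most $n^{\beta-1/2}$ in absolute value. Each derivative then multiplies the norm by at most $\sqrt{j_0}\,n^{\beta-1/2}$. The low degrees contribute at most $(\sqrt{j_0}\,n^{\beta-1/2})^{|T|}$.

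Let $H_U$ be the part of $H(\omega,Uz)$ of degree above $j_0$. In $\langle H_U,H_{U'}\rangle$, the Hermite coefficient tensors of degree $j$ are paired through $(UU'^T)^{\otimes j}$. Hence $|\langle H_U,H_{U'}\rangle|\le2^{-j_0}$ when $U$ and $U'$ are far.

Call $U$ bad if $|\langle\psi,H_U\rangle|\ge n^{-k/2}$. If $\nu$ bad matrices are pairwise far, bounding the norm of the Gram matrix of their functions $H_U$ gives $\nu n^{-k}\le1+\nu2^{-j_0}$. So $\nu\le2n^k$. Every bad $U$ fails to be far from some member of a maximal such family. Bad matrices therefore have probability at most $2n^ke^{-\Omega(n)}$. Adding the two contributions proves the lemma. $\Box$

**Theorem 2** Fix $g$, an integer $\ell\ge1$, and reals $1\le s<\ell+1$ and $\eta>0$. There is $\beta>0$ such that the following holds for large $n$, $m=n^s$ and $0\le\rho\le1$. For every learner that makes at most $e^{n^\beta}$ queries to VSTAT$(m)$, there are a standard instance and a valid oracle with
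$$E\,\mathrm{err}_\rho(h)\gtrsim(n^{1-\eta}/m+\rho)^{d_\ell}.$$
The learner may be adaptive and randomized, and may output any hypothesis.

**Proof:** Use the family (1) with $J=J_\ell$ and $t=n^{1-\eta}/m$. Choose $\beta$ with $4k\beta<\min\{\eta,\ell+1-s\}$. Since $J$ is $\ell$-closed, expanding (3) writes $\Lambda-1$ as a sum of $O(1)$ terms of two kinds:
$$H_A=\prod_{i\in A}\Big(\frac{I_i}{\Phi_i}-1\Big),\qquad H'_T=g_T(a)\prod_{i\in T}\operatorname{sgn}(u_i\cdot z)\prod_{i\in J}\frac{I_i}{\Phi_i}.$$
Here $\emptyset\ne A\subseteq J$, while $T\subseteq[k]\setminus J$ has $|T|>\ell$, and $|g_T|\le1$. Each term is a fixed function of $\omega=(x_J,a)$ and $\zeta=Uz$. All norms below are taken under $Q$, where the factors are independent given $a$.

Since $E_Q[(I_i/\Phi_i)^2\mid a]=2$, we have $\|H'_T\|_2\lesssim1$. This term has mean zero in each $\zeta_i$, $i\in T$.

For $H_A$, pick $i\in A$ and let $B=\{|x_i|\le t\ln n\}$. We have $E_z(I_i/\Phi_i-1)^2=(1-\Phi_i)/\Phi_i$ and $E_z|I_i/\Phi_i-1|=2(1-\Phi_i)$. The other factors have second moment 1. Therefore
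$$\|H_A\mathbf 1_B\|_2^2\le\int_B2\varphi\lesssim t\ln n,\qquad\|H_A\mathbf 1_{B^c}\|_1\le\int_{B^c}4\varphi\,\Phi_i(1-\Phi_i)=o(1/m).$$
The function $H_A\mathbf 1_B$ has mean zero in $\zeta_i$.

Let a fixed query $\phi$ have true mean $p$ and mean $p_0$ under $Q$. Put $\psi=\phi-p_0$, so that $\|\psi\|_2^2\le p_0(1-p_0)$ and $p-p_0=E_Q\,\psi(\Lambda-1)$. By Lemma 4, except with probability $O(e^{-2n^\beta})$,
$$|p-p_0|\lesssim\|\psi\|_2\,n^{2k\beta}\Big(\sqrt{\tfrac{t\ln n}{n}}+n^{-(\ell+1)/2}\Big)+o\big(\tfrac1m\big)=o\Big(\sqrt{\tfrac{p_0(1-p_0)}m}+\tfrac1m\Big).$$
Now $p_0(1-p_0)\le p(1-p)+|p-p_0|$ and $\sqrt{|p-p_0|/m}\le|p-p_0|+1/m$. So the same bound holds with $p$ in place of $p_0$ on the right, and $p_0$ is a valid answer.

Let the oracle return $p_0$ whenever it is valid, and $p$ otherwise. Fix the learner's coins, and let $h$ be its output when every query is answered by $p_0$. This run does not depend on $U$. With probability $1-o(1)$, the true run is identical to it and, by Lemma 3, $\mathcal E_J(h,U)\gtrsim(t+\rho)^{d_\ell}$.

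It remains to show that the failures counted by $\mathcal E_J$ are not all incoherent. Condition on the rows $u_i$, $i\in J$, which determine this set of failures. For almost every point in it, the signs $\operatorname{sgn}(u_i\cdot z)$, $i\notin J$, are uniform by symmetry. The expected fraction of the set that lies in $X_W$ is thus at least $2^{-k}$. So the fraction is at least $2^{-k-1}$ with probability at least $2^{-k-1}$. Averaging over $U$ and the coins gives the theorem. $\Box$

Take Example 4 with $q$ blocks, each larger than $s$. Then $m=n^s$ examples suffice for error $O((n/m+\rho)^{q+1})$. Yet efficient statistical query learners are held to exponent 1, as if the other concepts did not exist.

## Exploiting the Visible Concepts

We now show that the exponent of Theorem 2 is attained. Throughout this section the instance is standard, $\ell\ge2$, $m=n^s$ with $s>\ell$, and $J=J_\ell$. Let $W_J$ consist of the rows indexed by $J$. Running time counts real arithmetic operations.

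Let $G$ range over the two functions $g(c)$ and $c_1g(c)$. Put $G_W(x)=G(\operatorname{sgn}Wx)$ and $\bar G=\sum_{S\subseteq J}\hat G(S)\chi_S$. Every term of $G-\bar G$ has more than $\ell$ variables outside $J$. Also, each $i\in J$ is a relevant variable of one of the two functions $\bar G$. For $i\ne1$ this follows from the construction of $J_\ell$. For $i=1$ it follows from $\widehat{c_1g}(\{1\})=\hat g(\emptyset)\neq0$.

The integral $E_\gamma[G_W\phi]$ equals $\hat g(\emptyset)E_D[\phi]$ or $\hat g(\emptyset)E_D[y\phi]$. Suppose $\phi$ vanishes outside a set of Gaussian measure $O(b)$, where $b\ge1/m$. By querying positive and negative parts, we can estimate this integral to within
$$O\big(\|\phi\|_\infty\sqrt{b/m}\big).\tag{4}$$

The learner first finds the normals roughly, by growing a subspace from moment tensors as in the multi-index papers cited above. We must show that this subspace captures the individual normals and does not stall at combinations of them. Put $\theta=2\Phi-1$ and define, for $\xi\in\mathbb R^k$,
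$$P(\xi)=E_{Z\sim\gamma}\,G(\operatorname{sgn}(\xi+Z))=\sum_S\hat G(S)\prod_{i\in S}\theta(\xi_i).$$
Call a subspace $L\subseteq\mathbb R^k$ *stable* if $\nabla^jP(\xi)\in L^{\otimes j}$ for both choices of $G$, all $\xi\in L$ and $1\le j\le\ell$.

**Lemma 5** The coordinate subspace $\mathbb R^J$ is stable, and every stable subspace contains it.

**Proof:** Take a derivative of order at most $\ell$ that involves a coordinate outside $J$. It kills the terms with $S\subseteq J$. On $\mathbb R^J$, every other surviving term retains a factor $\theta(0)=0$. So $\mathbb R^J$ is stable.

Let $L$ be stable and $e_i\notin L$. We claim that $\partial_iP=0$ on $L$. This is immediate if $e_i\perp L$. Otherwise the projection of $e_i$ on $L$ is $\alpha v$, with $|v|=1$ and $0<\alpha=v\cdot e_i<1$. Fix $\xi\in L$ orthogonal to $v$, and let $f(\lambda)=P(\xi+\lambda v)$. On this line the $i$th coordinate is $\alpha\lambda$, and stability gives $\partial_iP=\alpha f'$ and $\partial_i^2P=\alpha^2f''$. Since $\theta''(\lambda)=-\lambda\theta'(\lambda)$, we also have $\partial_i^2P=-\alpha\lambda\,\partial_iP$ there. Hence $f''=-\lambda f'$, and $f=A+B\theta$ for some constants $A$ and $B$.

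Thus $f$ is the Gaussian smoothing of $A+B\operatorname{sgn}\lambda$. It is also the Gaussian smoothing of $\lambda\mapsto E\,G(\operatorname{sgn}(\xi+\lambda v+Z'))$, where $Z'$ is standard Gaussian on $v^\perp$. The latter function is continuous, because $v$ is not a coordinate direction and so every coordinate of $Z'$ has positive variance. Gaussian smoothing is injective on bounded functions. Therefore $B=0$, proving the claim.

Let $J'=\{i:e_i\in L\}$. By the claim, the restriction of $P$ to $L$ depends only on the coordinates in $J'$. Let $T$ be disjoint from $J'$ with $1\le|T|\le\ell$. On $L$, stability lets us compute $(\prod_{i\in T}\partial_i)P$ along the projections of the $e_i$ on $L$. These projections are orthogonal to $\mathbb R^{J'}$, so the derivative vanishes. At $\xi\in\mathbb R^{J'}$ this reads
$$\sum_{S\subseteq J'}\hat G(S\cup T)\prod_{i\in S}\theta(\xi_i)=0.$$
So all these coefficients are zero. Taking $G=c_1g$ shows that $1\in J'$. Taking $G=g$ shows that $J'$ is $\ell$-closed. Hence $J\subseteq J'$. $\Box$

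**Lemma 6** In polynomial time, the learner can find $V$ with orthonormal rows and $\|V-\Sigma W_J\|=o(1)$, where $\Sigma$ is a signed permutation that leaves both functions $\bar G$ invariant.

**Proof:** For $\xi\in\mathbb R^n$, let $P_W(\xi)=P(W\xi)=E_\gamma[G_W(x)e^{\xi\cdot x-|\xi|^2/2}]$. For $|\xi|\le1$, each $\xi$-derivative of the exponential of order at most $\ell$ has moments bounded independently of $n$. Truncating it at $n^{(s-\ell)/4}$ changes the integral by less than any inverse polynomial. By (4), we can estimate $\nabla^jP_W(\xi)$ for $0\le j\le\ell$ with Frobenius error $O(n^{-(s-\ell)/4})=o(1)$.

Let $T_j(\xi)$ be this tensor flattened to an $n\times n^{j-1}$ matrix. For a subspace $L\subseteq\mathbb R^n$ with projector $\Pi_L$, put
$$M(L)=\Pi_L+\sum_G\sum_{j=1}^\ell E_\xi\,T_j(\xi)T_j(\xi)^T,$$
where $\xi$ is uniform in the unit ball of $L$. Let $L_0=\{0\}$, and let $L_{i+1}$ be the range of $M(L_i)$. These subspaces increase and stay inside $W^T\mathbb R^J$. When they stop growing they correspond to a stable subspace, since the tensors are symmetric and analytic in $\xi$. By Lemma 5, $L_k$ is the row space of $W_J$.

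The ranks and nonzero eigenvalues of the $M(L_i)$ depend only on $g$ and $\ell$. The maps $T_j$ are bounded and Lipschitz uniformly in $n$. So $M$ is uniformly Lipschitz on subspaces of a given dimension. Run the recursion with estimated tensors, Riemann sums of mesh $1/n$, and leading eigenspaces of the known dimensions. Each step has a constant spectral gap, so the result $\hat L$ satisfies $\|\Pi_{\hat L}-\Pi_{L_k}\|=o(1)$.

Now search a $1/n$-net of the orthonormal bases $V$ of $\hat L$. Minimize the largest estimated value of $|P_W(V^T\xi)-P(\xi)|$, over both $G$ and a $1/n$-net of the unit ball of $\mathbb R^J$. Both nets have polynomial size. A basis near $W_J$ achieves $o(1)$. The minimizer is therefore within $o(1)$ of $\Sigma W_J$, for an orthogonal $\Sigma$ with $P(\Sigma^T\xi)=P(\xi)+o(1)$ on that ball. By compactness of the orthogonal group, we may move $\Sigma$ by $o(1)$ to make this equality exact.

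Analyticity and injectivity of smoothing give $\bar G(\operatorname{sgn}\Sigma^T\zeta)=\bar G(\operatorname{sgn}\zeta)$ almost everywhere, for both $G$. Since every $i\in J$ is relevant, the hyperplanes across which this pair of functions jumps are exactly the coordinate hyperplanes. So $\Sigma$ permutes them. $\Box$

Rename $\Sigma W_J$ as $W_J$, and relabel the constraint accordingly. The examples and the functions $\bar G$ are unchanged, and $J$ is still $\ell$-closed. The learner now sharpens each normal by an averaged Perceptron update in a thin band.

**Lemma 7** There are constants $\delta_0,\kappa>0$ such that the following holds for large $n$. Let $n\ln^4n/m\le\delta\le\delta_0$, and let unit vectors $v_j$ satisfy $|v_j-w_j|\le\delta$ for all $j\in J$. Then $O(n)$ queries and polynomial time yield unit vectors within $(1-\kappa)\delta$ of the $w_j$.

**Proof:** Fix $i\in J$, and choose $G$ so that $\bar G$ depends on $c_i$. Write $G=G_0+c_iG_1$ and $\bar G=\bar G_0+c_i\bar G_1$, where the four new functions do not involve $c_i$. Let $b=\delta\ln(1/\delta)$ and
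$$\mu=E_\gamma\Big[\big(G_W(x)-\bar G(\operatorname{sgn}Vx)\big)\,\bar G_1(\operatorname{sgn}Vx)\,\mathbf 1\{|v_i\cdot x|\le b\}\,x\Big].$$
The part not involving $G_W$ is a known integral in $|J|$ dimensions, which we compute to within $1/m$. For the other part, truncate each coordinate of $x$ at $\ln n$ and use (4). This gives $\hat\mu$ with
$$|\hat\mu-\mu|\lesssim\ln n\sqrt{nb/m}\lesssim\delta/\sqrt{\ln n}.$$

To evaluate $\mu$, note that a bounded change to the scalar factor on a set of measure $O(b^2)$ changes $\mu$ by $O(b^{3/2})$. This follows from Hölder's inequality in each direction. The events $|(v_j-w_j)\cdot x|>b$ have measure $O(b^2)$. So does the intersection of the band with $|v_j\cdot x|\le b$, for $j\ne i$. We may therefore replace $\operatorname{sgn}(v_j\cdot x)$ by $\operatorname{sgn}(w_j\cdot x)$ for all $j\ne i$.

Write $x=\lambda w_i+z$ and $v_i=\alpha w_i+v'$ with $z,v'\perp w_i$. Then $|v'|\le\delta$ and $\alpha=1-O(\delta^2)$. The event $|v'\cdot z|>b$ is negligible for the same reason as above. For every other $z$, the band is the interval $|\alpha\lambda+v'\cdot z|\le b$, which contains 0 and has length $O(b)$.

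The component $\lambda w_i$ of the factor $x$ contributes $O(b^2)$. Up to $O(b^3)$, the Gaussian integrals of $1$, $\operatorname{sgn}\lambda$ and $\operatorname{sgn}(v_i\cdot x)$ over the interval are $2\varphi(0)b$, $-2\varphi(0)v'\cdot z$ and $0$. Evaluating the Boolean functions at $(\operatorname{sgn}w_j\cdot z)_{j\ne i}$, we get
$$\mu=2\varphi(0)\,E\Big[\big(b(G_0-\bar G_0)-G_1\,v'\cdot z\big)\,\bar G_1\,z\Big]+O(b^{3/2}).$$

Every term of $(G_0-\bar G_0)\bar G_1$ and of $(G_1-\bar G_1)\bar G_1$ is odd in at least $\ell+1\ge3$ orthogonal directions. Such a term is orthogonal to all polynomials of degree at most 2. Hence
$$\mu=-Av'+O(b^{3/2}),\qquad A=2\varphi(0)\,E[\bar G_1^2\,zz^T].$$
We have $\bar G_1^2\le1$ everywhere and $\bar G_1^2\gtrsim1$ on a set of measure $\gtrsim1$. By Gaussian anti-concentration, $2\kappa I\preceq A\preceq I$ on $w_i^\perp$ for a constant $\kappa>0$. Finally,
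$$v_i+\hat\mu=w_i+(I-A)v'+O\big(b^{3/2}+\delta/\sqrt{\ln n}\big).$$
For small $\delta_0$ and large $n$, normalizing this vector gives the claim. $\Box$

**Theorem 3** Fix $g$, an integer $\ell\ge2$ and a real $s>\ell$, and let $m=n^s$. There is a deterministic polynomial-time learner using VSTAT$(m)$ whose output satisfies
$$\mathrm{err}_\rho(h)\lesssim(n\ln^4n/m+\rho)^{d_\ell}$$
for large $n$, every standard instance and every $0\le\rho\le1$.

**Proof:** Start with Lemma 6. Apply Lemma 7 $O(\ln n)$ times, until the normals indexed by $J$ are known to within $n\ln^4n/m$. Output $h_{V,J}$ and use Lemma 1. $\Box$

**Corollary 1** Fix $g$ and a non-integer $s>2$, and let $m=n^s$. On standard instances, the optimal worst-case expected error of polynomial-time learners using VSTAT$(m)$ is $n^{\pm o(1)}(n/m+\rho)^{d_{\lfloor s\rfloor}}$ for $0\le\rho\le1$.

## Conclusions

On regular instances, coherency raises both the estimation error and the sensitivity to perturbations to a power, and we have identified that power. An unrestricted learner benefits from the full distance of the constraint. A learner that outputs a half-space through the origin benefits only from copies of the target. On standard instances, an efficient statistical query learner benefits exactly from the concepts it can reach through a few new variables at a time.

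The results have limits. The constraint is fixed, and we have not optimized the dependence of the constants on $k$. Perturbations are Euclidean, so a corrected robustness theorem for the Boolean cube remains to be found. For $s\le2$, and at the integers where $d_\ell$ jumps, we have not determined the statistical query exponent.

Finally, the steps at $m=n^\ell$ are specific to the oracle. Algorithms that combine pairs of examples can find structure of degree $\ell$ from about $n^{\ell/2}$ examples in related models (Dudeja & Hsu 2021; Damian, Lee, & Bruna 2025). We expect general polynomial-time learners to have the same exponents $d_\ell$ with earlier steps, but we have not proved this.
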